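# On the Minimax Regret of Heavy-tailed Perturbed Leaders in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial linear bandits model repeated decisions in which only the reward of the chosen action is seen. Follow-the-perturbed-leader (FTPL) selects each action by solving a randomly perturbed linear program. When the perturbation law is fixed in advance, the best known regret on general action sets is of order $T^{2/3}$. The rate $\sqrt T$ has been reached only on special sets, or with laws that adapt to the data. We determine the optimal rate for fixed laws, with the standard unbiased reward estimators and an adversary who sees past actions: it is $T^{3/5}$. Cauchy perturbations attain it up to a logarithm without forced exploration, and no schedule of laws does better, even with four actions in the plane. For Student perturbations of tail index $\alpha\in(0,2]$ we find the exact regret exponent, whose unique minimum is at the Cauchy index $\alpha=1$. We also show that self-concordant perturbations do not exist for general convex bodies, which answers a question of Lévy, Valeau, Akhavan and Rebeschini.

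## 1 Introduction

In an adversarial linear bandit, a learner repeatedly picks an action from a set in $\mathbb R^d$ and observes the value of an unknown, changing linear reward at that action. Routing with end-to-end feedback is the standard example (Awerbuch and Kleinberg, 2004). The minimax regret over $T$ rounds is $d\sqrt T$ up to logarithms (Dani et al., 2007; Bubeck et al., 2012).

Algorithms for this problem use exponential weights, barrier regularization (Abernethy et al., 2008), or FTPL (Kalai and Vempala, 2005). The last is attractive because it selects actions by linear optimization alone. Its classical bandit versions have regret of order $T^{2/3}$ (Awerbuch and Kleinberg, 2004; Dani and Hayes, 2006), and Neu and Bartók (2013) singled out FTPL under full bandit feedback as an open problem.

Two recent papers reach $\sqrt T$. Lévy et al. (2026) do so on the cube and the ball with fixed *self-concordant perturbations*, and ask whether these exist for general convex bodies. Wei (2026) does so on every action set by adapting the perturbation to past reward estimates. Wei also shows that an inequality used in the usual analysis fails for fixed laws. That is an obstacle to one proof, and it leaves the regret of fixed laws anywhere between $T^{1/2}$ and $T^{2/3}$. We therefore ask:

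*How small can the regret of FTPL be on general action sets when its perturbation law is fixed in advance, and which tails attain that regret?*

Our starting point comes from continuous control. Bedi et al. (2021) replace Gaussian policies by heavy-tailed ones, so that exploration persists far from the preferred action, and they treat the tail index as a design parameter. We carry this idea over to FTPL. With a polynomial tail, the information collected in every direction decays only polynomially as the learner becomes confident. Our results are as follows.

- Cauchy perturbations have regret $\tilde O(dT^{3/5}+d^{3/2}\sqrt T)$ on every action set, without forced exploration. A two-scale law removes the logarithm (Theorem 1 and Corollary 1).

- On a set of four actions in the plane, every schedule of perturbation laws and forced exploration has regret $\Omega(T^{3/5})$ (Theorem 2). The optimal rate in each fixed dimension $d=2$ or on any class of bounded dimension containing it is thus $\Theta(T^{3/5})$.

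- For Student perturbations of tail index $\alpha\in(0,2]$, the exact regret exponent is
$$e(\alpha)=\frac{2+\alpha}{2+\alpha+2\min(\alpha,1)}\tag{1}$$
(Corollary 1 and Theorem 3). It has the unique minimum $e(1)=3/5$, and $e(2)=2/3$.

- In every dimension $d\ge2$, some convex body has no self-concordant perturbation (Theorem 4).

## 2 Additional Context and Related Work

Heavy tails already have a role in multi-armed bandits. Kim and Tewari (2019) suggested that optimal perturbations are of Fréchet type, and Honda et al. (2023) proved that a Fréchet law is optimal. Lévy et al. (2026) note that self-concordant perturbations are heavy-tailed.

Our upper bound uses the potential decomposition of Abernethy et al. (2014) and the minimal mean width position (Giannopoulos and Milman, 2000). Lemma 3 contains a finite-shift form of the Fisher information bound of Wei (2026). Lévy et al. (2026) also control the cumulative estimate by a stopping time.

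The closest negative result is in Wei (2026, Section 3.1). On a polygon with arbitrarily short edges, no fixed law makes the Hessian of the potential at most a constant times the action covariance. Short edges drive our negative results too, and Theorem 4 uses the same kind of polygon. Theorems 2 and 3 bound the regret itself, which requires following the trajectory of the algorithm.

*Notation.* The Euclidean norm is $|\cdot|$, and $\|v\|_Q^2=v^\top Qv$. The vector $G$ is standard Gaussian. Expectation given the history before round $t$ is $\mathbb E_t$. Positive constants $c,C$ may change from line to line.

## 3 Adversarial Linear Bandits

Let $\mathcal A\subset\mathbb R^d$ be compact, with a convex hull $K$ that has nonempty interior. In round $t$ the adversary chooses $g_t$ as a function of the past actions, subject to $|\langle g_t,x\rangle|\le1$ on $\mathcal A$. The learner plays $X_t\in\mathcal A$ and observes $r_t=\langle g_t,X_t\rangle$. We study the worst-case pseudo-regret
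$$\mathrm{Reg}_T=\sup_{\text{adversary}}\ \max_{x\in K}\ \mathbb E\sum_{t=1}^T\langle g_t,x-X_t\rangle .$$
Neu and Bartók (2013) and Wei (2026) also use this notion of regret against an adversary who depends on the past.

Write $h(\theta)=\max_{x\in\mathcal A}\langle\theta,x\rangle$, and let $x(\theta)$ be a maximizer. It is unique for almost every $\theta$. A perturbed leader plays $x(\theta+\xi)$ with $\xi$ random. Our upper bounds use $\xi=G/(\eta S)$, where $\eta>0$ is a learning rate and $S>0$ is independent of $G$.

**Example 1 (Gaussian).** Take $S=1$.

**Example 2 (Student).** Take $S^2\sim\chi^2_\alpha$ with $\alpha\in(0,2]$. Then $\mathbb P(S\le s)\asymp s^\alpha$ for $s\le1$, and $\xi$ has tail index $\alpha$. The case $\alpha=1$ is the multivariate Cauchy law.

**Example 3 (Two scales).** For $u\ge1$, take $S=1/(2u)$ with probability $1/(3u)$, and $S=1$ otherwise. This keeps one scale of the Cauchy tail, and it acts much like forced exploration.

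**Pathological trapezoid.** For $0<\ell\le1/4$, let
$$\mathcal A_\ell=\{(1,\ell),\,(1,-\ell),\,(0,1),\,(0,-1)\}.$$
We call $(1,\pm\ell)$ the *inner* actions and $(0,\pm1)$ the *outer* actions. The sign of $\theta_2+\xi_2$ decides the choice within both pairs. The outer pair needs a small $\xi_2$, because mistakes between its actions are expensive. The inner pair needs a large $\xi_2$, because comparing two nearby actions produces very noisy estimates.

## 4 Perturbed Leader Methods

A *scheduled perturbed leader* starts from $\theta_1=0$ and runs
$$X_t=x(\theta_t+\xi_t),\qquad \theta_{t+1}=\theta_t+\Gamma_t(X_t)\,r_t .\tag{2}$$
The $\xi_t$ are independent and have densities. These densities may depend on $\mathcal A$, $T$ and $t$, but not on the history. Any schedule of learning rates can be absorbed into them. We also allow forced exploration: with a scheduled probability, $X_t$ is drawn instead from a scheduled distribution on $\mathcal A$.

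Let $Q_t=\mathbb E_t[X_tX_t^\top]$, and let $\Sigma_t$ be the conditional covariance of $X_t$.

**Assumption 1.** The map $\Gamma_t:\mathcal A\to\mathbb R^d$ is determined by past actions and rewards. For some $\kappa\ge1$,
$$\mathbb E_t[\Gamma_t(X_t)X_t^\top]=I,\qquad \mathbb E_t\|\Gamma_t(X_t)\|_{\Sigma_t}^2\le\kappa .$$

These conditions are unbiasedness and the usual variance bound in the local norm. They hold with $\kappa=d$ for the least-squares estimator $\Gamma_t(x)=Q_t^{-1}x$ and for its centered version $\Sigma_t^{-1}(x-\mathbb E_tX_t)$.

For the upper bound we choose coordinates suited to the action set.

**Assumption 2.** $\mathbb E[x(G)G^\top]=I$.

**Lemma 1.** *Assumption 2 holds after an invertible linear change of coordinates. It implies $\mathbb Eh(G)=d$, $\operatorname{diam}K\le3d$ and $|g_t|\le1$.*

In the original coordinates, this change only multiplies the perturbation by a fixed matrix.

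> **Algorithm 1: Heavy-tailed Perturbed Leader**
>
> **Initialize** $\theta_1=0$. **For** $t=1,\dots,T$:
> 1. Draw fresh copies $G_t,S_t$ and play $X_t=x(\theta_t+G_t/(\eta S_t))$.
> 2. Observe $r_t$ and set $\theta_{t+1}=\theta_t+Q_t^{-1}X_tr_t$.

Like Lévy et al. (2026), we use the exact matrix $Q_t$. Our subject is regret, and we make no claim about running time.

## 5 Regret Analysis

We first bound the regret in terms of the tail of the perturbation. We then show that the resulting exponents cannot be improved. Table 1 summarizes the dependence on $T$.

| Perturbation | Action sets | Regret | Source |
|---|---|---|---|
| Fixed, with forced exploration | all | $O(T^{2/3})$ | Dani and Hayes (2006) |
| Fixed, self-concordant | cube, ball | $\tilde O(\sqrt T)$ | Lévy et al. (2026) |
| Adapted to the history | all | $\tilde O(\sqrt T)$ | Wei (2026) |
| Student, index $\alpha$ | all | $\tilde\Theta(T^{e(\alpha)})$ | Corollary 1, Theorem 3 |
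| Best schedule of laws | all | $\Theta(T^{3/5})$ | Corollary 1, Theorem 2 |

*Table 1: Worst-case regret of perturbed leaders in bounded dimension.*

### 5.1 Persistent Exploration and Upper Bounds

In this subsection, Assumption 2 holds and $\mathbb Ee^{S^2/4}\le2$. Examples 1–3 satisfy the latter condition. Put
$$\Phi(z)=\mathbb E[h(z+G/S)-h(G/S)],\qquad Q(z)=\mathbb E\big[x(z+G/S)\,x(z+G/S)^\top\big].$$
Since $h$ is Lipschitz, $\Phi$ is finite even if the perturbation has no mean. It is convex, with $\Phi(0)=0$ and $\nabla\Phi(z)=\mathbb E\,x(z+G/S)$.

**Definition 1 (Exploration mass).** For $u\ge1$, let $\lambda(u)=\mathbb P(S\le1/(2u))$.

**Lemma 2.** *If $|z|\le2u$, then $Q(z)\succeq\frac16\lambda(u)I$.*

**Lemma 3.** *For all $z$ and all $|\Delta|\le1/2$,*
$$\Phi(z+\Delta)-\Phi(z)-\langle\nabla\Phi(z),\Delta\rangle\le2|\Delta|\,\|\Delta\|_{Q(z)},\tag{3}$$
$$h(z)-\Phi(z)\le d\,\mathbb E\min(1/S,\,3|z|).\tag{4}$$

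Lemmas 1–3 are proved in Appendix A. Lemma 2 measures the benefit of a heavy tail, and (4) measures its cost.

**Theorem 1.** *Let $u=\eta T\ge1$ and $\lambda=\lambda(u)$. If $\eta\le\lambda/(50d)$, then Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac d\eta\,\mathbb E\min(1/S,\,9u)+\frac{5\eta dT}{\sqrt\lambda}+\frac1\eta .$$

**Corollary 1.** *With suitable learning rates, Algorithm 1 has the following regret on every action set.*

1. *For the Cauchy law, $O\big((dT^{3/5}+d^{3/2}\sqrt T)\log 2T\big)$.*
2. *For the two-scale law, $O(dT^{3/5}+d^{3/2}\sqrt T)$.*
3. *For the Student law with $\alpha\in(0,2]$ and $\alpha\ne1$, $O_{d,\alpha}(T^{e(\alpha)})$.*

The proofs are in Appendix B. Item 2 is at most of order $dT^{2/3}$ whenever that earlier bound is nontrivial, that is, for $T\ge d^3$. The bound of Dani and Hayes does, however, hold for the stronger notion of regret in which the comparator is chosen in hindsight.

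### 5.2 Exit from Narrow Windows and Lower Bounds

**Theorem 2 (All schedules).** *For every $\kappa\ge1$ there are $c>0$ and $T_0$ with the following property. If $T\ge T_0$ and $\ell=T^{-1/5}$, then every scheduled perturbed leader on $\mathcal A_\ell$ that satisfies Assumption 1 has $\mathrm{Reg}_T\ge cT^{3/5}$.*

No symmetry, moment or tail condition is placed on the laws. The proof is in Appendix D, and its outline is as follows. Regret $R$ on the outer pair forces $\xi_{t,2}$ to have scale $O(R)$ in most rounds. The adversary then demands that the inner pair be played in a prescribed proportion, to accuracy $\ell$. This confines $\theta_{t,2}$ to a window of width $O(\ell R)$. But $\theta_{t,2}$ has bounded drift and increments of variance about $\ell^{-2}$, so it cannot stay in a window much narrower than $\ell^{-2}$. Hence $R$ is at least of order $\min(\ell^{-3},\ell^2T)$.

**Theorem 3 (Dependence on the tail index).** *For every $\alpha\in(0,2]$ there are $c>0$ and $T_0$ such that, for each $T\ge T_0$, the following holds on some $\mathcal A_\ell$. Run (2) with the least-squares estimator and no forced exploration. Let $\xi_t$ be distributed as $MG/S$, where $S^2\sim\chi^2_\alpha$ and $M$ is any invertible matrix. Then $\mathrm{Reg}_T\ge cT^{e(\alpha)}$.*

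See Appendix E for the proof. Within this family, tails lighter than Cauchy explore too little, and heavier tails pay too much for exploration. No choice of scale repairs either defect.

### 5.3 Self-Concordant Perturbations

Following Lévy et al. (2026), a law with a density is a *$\vartheta$-self-concordant perturbation* for $K$ if some $\vartheta$-self-concordant barrier $\mathcal R$ on $K$ satisfies $\nabla\mathcal R^*(\theta)=\mathbb E\,x(\theta+\xi)$ for all $\theta$.

**Theorem 4.** *Let $P$ be a planar convex body with infinitely many edges, and let $d\ge2$. Then $P\times[-1,1]^{d-2}$ has no $\vartheta$-self-concordant perturbation for any $\vartheta$. For $\operatorname{conv}\mathcal A_\ell$, any such perturbation has $\vartheta\ge1/(256\ell)$.*

The proof is in Appendix F. By comparison, the logarithmic barrier of $\operatorname{conv}\mathcal A_\ell$ has parameter at most $4$ for every $\ell$.

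## 6 Conclusion

Under Assumption 1, the best regret of a perturbed leader whose laws are fixed in advance is of order $T^{3/5}$. The Cauchy tail supplies the exploration that this rate requires, and every other Student index in $(0,2]$ is polynomially worse.

Theorems 2 and 3 use an adversary who sees past actions, and they do not settle the rate against oblivious adversaries. They also do not cover biased or internally randomized estimators. The optimal dependence on $d$ remains open.

## References

- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- A. S. Bedi, A. Parayil, J. Zhang, M. Wang and A. Koppel. On the sample complexity and metastability of heavy-tailed policy search in continuous control. arXiv:2106.08414, 2021.
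- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- V. Dani and T. Hayes. Robbing the bandit. SODA, 2006.
- V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
- A. Giannopoulos and V. Milman. Extremal problems and isotropic positions of convex bodies. Israel J. Math. 117, 2000.
- J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71, 2005.
- B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. NeurIPS, 2019.
- L. Lévy, J.-L. Valeau, A. Akhavan and P. Rebeschini. Self-concordant perturbations for linear bandits. COLT, 2026. arXiv:2510.24187.
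- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. ALT, 2013.
- C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

# Appendix

## A Technical Details of the Perturbation

### A.1 Proof of Lemma 1

Minimize $\mathbb Eh(MG)-\log\det M$ over matrices with positive determinant. Since $K$ contains a ball, $\mathbb Eh(MG)\ge c_K\|M\|$ for some $c_K>0$. The objective therefore diverges when $\|M\|\to\infty$ or $\det M\to0$, and a minimizer exists.

The function $h$ is Lipschitz and almost everywhere differentiable, so we may differentiate under the expectation. At the minimizer, $\mathbb E[x(MG)G^\top]=M^{-\top}$. The set $M^\top\mathcal A$ has maximizer $z\mapsto M^\top x(Mz)$, so it satisfies Assumption 2.

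Now suppose that Assumption 2 holds. Taking the trace gives $\mathbb Eh(G)=d$. For $x,x'\in K$,
$$d\ge\mathbb E\max(\langle G,x\rangle,\langle G,x'\rangle)=|x-x'|/\sqrt{2\pi}.$$
Finally, $|g_t|^2=\mathbb E_G[\langle g_t,x(G)\rangle\langle g_t,G\rangle]\le|g_t|$. ∎

### A.2 Proof of Lemma 2

Condition on a value $S\le1/(2u)$ and put $\mu=Sz$. Then $|\mu|\le1$ and $x(z+G/S)=x(G+\mu)$. Let $\Lambda=\exp(\langle\mu,G\rangle-|\mu|^2/2)$. For a unit vector $v$, Assumption 2 and Cauchy–Schwarz give
$$1\le\mathbb E[\langle v,x(G)\rangle^2\Lambda]\;\mathbb E[\langle v,G\rangle^2/\Lambda]=\mathbb E\langle v,x(G+\mu)\rangle^2\cdot e^{|\mu|^2}(1+\langle v,\mu\rangle^2).$$
Since $e^{|\mu|^2}(1+\langle v,\mu\rangle^2)\le2e<6$, averaging over $S$ proves the claim. ∎

### A.3 Proof of Lemma 3

Let $\Lambda=\exp(S\langle\Delta,G\rangle-S^2|\Delta|^2/2)$. By convexity, the left side of (3) is at most
$$\langle\Delta,\nabla\Phi(z+\Delta)-\nabla\Phi(z)\rangle=\mathbb E[\langle\Delta,x(z+G/S)\rangle(\Lambda-1)].$$
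Convexity of the exponential gives
$$\mathbb E(\Lambda-1)^2=\mathbb Ee^{S^2|\Delta|^2}-1\le4|\Delta|^2(\mathbb Ee^{S^2/4}-1)\le4|\Delta|^2.$$
Cauchy–Schwarz now yields (3).

The left side of (4) is the mean of $h(z)+h(G/S)-h(z+G/S)$. Given $S$, this mean is at most $d/S$, by Jensen's inequality and Lemma 1. The same expression is pointwise at most $\langle z,x(z)-x(G/S)\rangle\le3d|z|$. ∎

## B Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Put $z_t=\eta\theta_t$ and $\Delta_t=z_{t+1}-z_t$. Then $Q_t=Q(z_t)$, $\mathbb E_tX_t=\nabla\Phi(z_t)$ and $\mathbb E_t\Delta_t=\eta g_t$. Define
$$N_t=\sum_{s\le t}(\Delta_s-\eta g_s),\qquad \tau=\min\big(T,\ \inf\{t:|N_t|>u\}\big).$$
The event $\{t\le\tau\}$ is determined before round $t$. On this event $|z_t|\le2u$, so $Q_t\succeq\lambda I/6$ by Lemma 2.

We have $\|\mathbb E_tX_t\|_{Q_t^{-1}}\le1$ and $|X_t-\mathbb E_tX_t|\le3d$. For $t\le\tau$ it follows that $\|X_t\|_{Q_t^{-1}}\le4d\sqrt{6/\lambda}$, and
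$$|\Delta_t|\le\frac{24\eta d}\lambda\le\frac12,\qquad \mathbb E_t|\Delta_t|^2\le\eta^2\operatorname{tr}Q_t^{-1}\le\frac{6\eta^2d}\lambda,\qquad \mathbb E_t\|\Delta_t\|_{Q_t}^2\le\eta^2d.$$
Let $D_t$ be the left side of (3) at $(z_t,\Delta_t)$. Then $\mathbb E_tD_t\le5\eta^2d/\sqrt\lambda$ by (3) and Cauchy–Schwarz. For $x\in K$, telescoping gives
$$\eta\,\mathbb E\sum_{t\le\tau}\langle g_t,x-X_t\rangle=\mathbb E\sum_{t\le\tau}\langle\Delta_t,x-\nabla\Phi(z_t)\rangle=\mathbb E\Big[\langle z_{\tau+1},x\rangle-\Phi(z_{\tau+1})+\sum_{t\le\tau}D_t\Big].$$
Since $|z_{\tau+1}|\le3u$, inequality (4) and the bound on $D_t$ give the first two terms of the theorem.

Finally, $\mathbb P(\tau<T)\le\mathbb E|N_\tau|^2/u^2\le6d/(\lambda T)$. The rounds after $\tau$ therefore contribute at most $12d/\lambda\le1/\eta$. ∎

**Corollary 1.** For items 1 and 2 we may assume $T\ge150d$, since $\mathrm{Reg}_T\le2T$. Take
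$$\eta=\min\big(T^{-3/5},(150dT)^{-1/2}\big).$$
Then $u\ge1$. Both laws have $\lambda\ge1/(3u)$, so Theorem 1 applies, and its middle term is $O(dT^{3/5})$. The quantity $\mathbb E\min(1/S,9u)$ is at most $1+\log 9u$ for the Cauchy law, and at most $2$ for the two-scale law.

For item 3, put $\alpha_*=\min(\alpha,1)$. We have $\lambda\ge cu^{-\alpha}$ and $\mathbb E\min(1/S,9u)\le Cu^{1-\alpha_*}$. Take $u=c_1T^{2/(2+\alpha+2\alpha_*)}$, which exceeds $1$ for large $T$. The condition on $\eta$ holds if $u^{1+\alpha}\le cT/d$. Because $\alpha\le2\alpha_*$, this is true for small $c_1=c_1(d,\alpha)$. The regret is then $O_{d,\alpha}(Tu^{-\alpha_*}+u^{1+\alpha/2})=O_{d,\alpha}(T^{e(\alpha)})$. ∎

## C Technical Preliminaries on the Trapezoid

Consider (2) on $\mathcal A_\ell$ under Assumption 1. Write $y_t=\theta_{t,2}$, and let $w_t$ be the second coordinate of $\Gamma_t(X_t)$. From now on,
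$$\Delta_t=y_{t+1}-y_t=w_tr_t,\qquad\text{so that}\qquad \mathbb E_t\Delta_t=g_{t,2}.$$
Outside forced exploration, $X_{t,2}$ has the sign of $y_t+\xi_{t,2}$. Hence
$$\mathbb E_t\operatorname{sign}X_{t,2}=m_t(y_t)$$
for a *deterministic nondecreasing* function $m_t$. This is where we use that the laws are scheduled.

Let $q_t$ be the conditional probability of an outer action. Call round $t$ *balanced* if $|m_t(y_t)|\le3/4$ and $q_t\le1/16$.

**Lemma 4.**

*(a) In every round, $\mathbb E_t|w_t|\le5\sqrt\kappa/\ell$ and $\mathbb E_t|w_tX_{t,2}|\le5\sqrt\kappa$.*

*(b) In a balanced round, $\mathbb E_tw_t^2\le8\kappa/\ell^2$.*

*(c) In a balanced round with $q_t\le\ell^2/(32\kappa)$, both inner actions give $1/(4\ell)\le|w_t|\le12/\ell$.*

*Proof.* Drop the index $t$. Let $p_\pm$ and $q_\pm$ be the probabilities of $(1,\pm\ell)$ and $(0,\pm1)$. With the convention $0/0=0$, put
$$v_{\rm in}=\frac{4\ell^2p_+p_-}{p_++p_-}\ge2\ell^2\min p_\pm,\qquad v_{\rm out}=\frac{4q_+q_-}{q_++q_-}\ge2\min q_\pm .$$
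Conditioning on the first coordinate of the action shows that $\|\gamma\|_\Sigma^2\ge\gamma_2^2(v_{\rm in}+v_{\rm out})$ for every $\gamma\in\mathbb R^2$. Therefore
$$(v_{\rm in}+v_{\rm out})\,\mathbb Ew^2\le\kappa.\tag{5}$$
Let $a=\mathbb E[w;X=(1,\ell)]$ and $b_\pm=\mathbb E[w;X=(0,\pm1)]$. Unbiasedness says that
$$\mathbb E[w;X=(1,-\ell)]=-a,\qquad 2\ell a+b_+-b_-=1.\tag{6}$$

(a) Since $w$ is a function of the action, $(2\ell a)^2=v_{\rm in}\,\mathbb E[w^2;\text{inner}]\le\kappa$. For the less likely outer action, $b^2\le(\min q_\pm)\,\mathbb Ew^2\le\kappa$. For the other one, (6) gives $|b|\le1+2\sqrt\kappa$. Thus $\mathbb E[|w|;\text{inner}]=2|a|\le\sqrt\kappa/\ell$ and $\mathbb E[|w|;\text{outer}]\le4\sqrt\kappa$. Both claims follow.

(b) Each sign has probability at least $1/8$, so $p_\pm\ge1/16$ and $v_{\rm in}\ge\ell^2/8$. Apply (5).

(c) By (b), $|b_+|+|b_-|\le(q\,\mathbb Ew^2)^{1/2}\le1/2$. Hence $2\ell a\in[1/2,3/2]$. On the inner actions $|w|=a/p_\pm$, and $p_\pm\in[1/16,1]$. ∎

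For a target $m^\circ\in[-1/2,1/2]$, the *tracking adversary* plays
$$g_t=\begin{cases}(1/2,\,-1/4)&\text{if }m_t(y_t)\ge m^\circ,\\ (1/2,\,+1/4)&\text{otherwise.}\end{cases}$$
It can compute $y_t$ from the past actions. Inner actions earn rewards in $[1/4,3/4]$. Under the hypotheses of Lemma 4(c), therefore,
$$\frac1{16\ell}\le|\Delta_t|\le\frac9\ell\quad\text{on the inner actions, whose total probability is at least }\tfrac{15}{16}.\tag{7}$$

**Lemma 5.** *Let $\mathrm{cost}_t=q_t+\ell\,|m_t(y_t)-m^\circ|$. Against the tracking adversary, $\sum_t\mathbb E\,\mathrm{cost}_t\le4\,\mathrm{Reg}_T$. The expected number of unbalanced rounds is at most $16\,\mathrm{Reg}_T/\ell$.*

*Proof.* We have $\mathbb E_tX_{t,1}=1-q_t$ and $|\mathbb E_tX_{t,2}-\ell m_t(y_t)|\le q_t$. Against the comparator $(1,\ell m^\circ)\in K$, the conditional regret of round $t$ is at least
$$\frac{q_t}2+\frac\ell4|m_t(y_t)-m^\circ|-\frac{q_t}4=\frac{\mathrm{cost}_t}4 .$$
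For the second claim, an unbalanced round has $\mathrm{cost}_t\ge\ell/4$. ∎

## D Proof of Theorem 2

Constants here depend only on $\kappa$. Note that $T^{3/5}=\ell^{-3}=\ell^2T$. Suppose that $\mathrm{Reg}_T\le\delta T^{3/5}$. We obtain a contradiction by fixing $\delta$ small and then taking $T$ large.

**Step 1: most laws are concentrated.** Let $n=\lceil\sqrt\delta\,\ell^{-3}\rceil$ and $L=10\sqrt\kappa\,n$. Split the horizon into at most $2T/n$ consecutive blocks of length at most $n$.

Fix a block. Consider the adversary who plays $(0,1)$ in that block and zero elsewhere. At the start of the block $y_t=0$. Within it, Lemma 4(a) gives $\mathbb E|y_t|\le L/2$, so $y_t\le L$ with probability at least $1/2$. If $m_t(L)\le3/4$, it follows that $\mathbb P(X_{t,2}<0)\ge1/16$.

Against the comparator $(0,1)$, every round has nonnegative regret, and a round of the block with $X_{t,2}<0$ has regret at least $1$. The block thus contains at most $16\,\mathrm{Reg}_T$ times with $m_t(L)\le3/4$. The same argument applies to times with $m_t(-L)\ge-3/4$.

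Call $t$ *sharp* if $m_t(-L)<-3/4$ and $m_t(L)>3/4$. This is a property of the schedule alone. Summing over the blocks, at most $64\sqrt\delta\,T$ times are not sharp.

**Step 2: choice of the target.** For sharp $t$ and $m^\circ\in[-1/2,1/2]$, the window
$$I_t=\{y:|m_t(y)-m^\circ|\le\ell\}$$
is an interval contained in $[-L,L]$. By Fubini's theorem, its length averaged over $m^\circ$ is at most $4\ell L\le C\sqrt\delta\,\ell^{-2}$. We can therefore fix $m^\circ$ such that
$$\sum_{t\text{ sharp}}\ell^2|I_t|\le C\sqrt\delta\,T.\tag{8}$$
Run the tracking adversary with this target.

Put $c_0=1/1400$ and $\rho=c_0/(20\kappa)$. Call round $t$ *good* if
$$t\text{ is sharp},\qquad \ell^2|I_t|\le\rho,\qquad y_t\in I_t,\qquad q_t\le\ell^2/(32\kappa).$$
A good round is balanced and satisfies (7). By Step 1 and (8), the first two conditions fail at no more than $C\sqrt\delta\,T$ times. If either of the last two fails, then $\mathrm{cost}_t\ge\ell^2/(32\kappa)$. Lemma 5 now gives
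$$\sum_t\mathbb P(t\text{ is not good})\le C\sqrt\delta\,T,\qquad\sum_t\mathbb P(t\text{ is unbalanced})\le16\,\delta\ell T.\tag{9}$$

**Step 3: the state cannot stay in the windows.** Let $\omega_t=1-\mathbb E_t\exp(i\ell^2\Delta_t)$. We need three bounds.

- In every round, Lemma 4(a) gives $|\omega_t|\le\ell^2\mathbb E_t|\Delta_t|\le5\sqrt\kappa\,\ell$.
- In a balanced round, Lemma 4(b) gives $|\omega_t|\le\ell^2|\mathbb E_t\Delta_t|+\frac12\ell^4\mathbb E_t\Delta_t^2\le5\kappa\ell^2$.
- In a good round, $\operatorname{Re}\omega_t\ge c_0\ell^2$. This follows from (7), because $1-\cos s$ is nonnegative and is at least $s^2/5$ for $|s|\le\pi$.

The windows may move with $t$, so we compare two independent runs of the whole interaction. Mark the second run by primes, and let $V_t=\mathbb E\cos(\ell^2(y_t-y_t'))$. Then
$$V_t-V_{t+1}=\mathbb E\operatorname{Re}\big[e^{i\ell^2(y_t-y_t')}\zeta_t\big],\qquad \zeta_t=\omega_t+(1-\omega_t)\overline{\omega_t'} .$$
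Since $|1-\omega_t|\le1$, we have $|\zeta_t|\le|\omega_t|+|\omega_t'|$.

If round $t$ is good in both runs, then $\ell^2|y_t-y_t'|\le\rho$. For large $T$, the integrand is then at least
$$\operatorname{Re}\zeta_t-\rho|\zeta_t|\ \ge\ 2c_0\ell^2-25\kappa^2\ell^4-10\kappa\rho\,\ell^2\ \ge\ c_0\ell^2 .$$
Otherwise it is at least $-|\omega_t|-|\omega_t'|$. Consequently,
$$V_t-V_{t+1}\ge c_0\ell^2-C\ell^2\,\mathbb P(t\text{ is not good})-C\ell\,\mathbb P(t\text{ is unbalanced}).$$
Summing over $t$ and using (9) gives $2\ge(c_0-C\sqrt\delta)\,T^{3/5}$. This is false for small $\delta$ and large $T$. ∎

## E Proof of Theorem 3

Constants here depend only on $\alpha$, and $\kappa=2$. With $\alpha_*=\min(\alpha,1)$, set
$$s=T^{-2/(2+\alpha+2\alpha_*)},\qquad\varepsilon=s^{\alpha_*},\qquad\ell=s^{\alpha/2}.$$
Then $\varepsilon\le\ell$, $\varepsilon T=T^{e(\alpha)}$ and $sT=1/(\varepsilon\ell)$. Both $sT$ and $\ell^2T$ tend to infinity. Suppose that $\mathrm{Reg}_T\le\delta\varepsilon T$. We again fix $\delta$ small and then take $T$ large.

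Each coordinate $\xi_{t,i}$ is distributed as $\sigma_iG_1/S$ for some $\sigma_i>0$. Write $\bar F(a)=\mathbb P(G_1/S>a)$, so that $\bar F(a)\asymp(1+a)^{-\alpha}$ for $a\ge0$. Put $\sigma=\sigma_2$.

**Step 1: the least-squares estimator.** Write $Q_t^{-1}X_t=(\tilde w_t,w_t)$. In the notation of Lemma 4, the first row of $Q_t$ is $(1-q_t,\ \ell(p_+-p_-))$. Hence $\tilde w_t=X_{t,1}/(1-q_t)-\beta_tw_t$ with $|\beta_t|\le\ell$. Lemma 4 gives
$$\mathbb E_t|\tilde w_t|\le C\ \text{ in every round},\qquad\mathbb E_t\tilde w_t^2\le C\ \text{ in balanced rounds}.\tag{10}$$
Next, $\mathbb E_tw_t^2=(Q_t^{-1})_{22}=1/(q_t+v_{\rm in})$. The less likely sign of $X_{t,2}$ has probability $\bar F(|y_t|/\sigma)$, so
$$q_t+v_{\rm in}\ge\ell^2(q_t+\min p_\pm)\ge\ell^2\bar F(|y_t|/\sigma).$$
Since $\alpha\le2$, in every round
$$\mathbb E_t\Delta_t^2\le C\ell^{-2}(1+y_t^2/\sigma^2).\tag{11}$$

**Step 2: the scales are small.** Let the adversary play the $i$-th basis vector for $n\le T$ rounds, and zero afterwards. By (10) for $i=1$ and Lemma 4(a) for $i=2$, we have $\mathbb E|\theta_{t,i}|\le Cn$.

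In each of these $n$ rounds, $\theta_{t,i}+\xi_{t,i}<0$ thus has probability at least $\frac12\bar F(2Cn/\sigma_i)$. On that event $X_{t,i}\le0$, while the best action earns $1$. Therefore $\mathrm{Reg}_T\ge cn(1+n/\sigma_i)^{-\alpha}$.

Suppose $\sigma_i\ge1$. Take $n=T$ if $\alpha\le1$, and $n=\min(\lfloor\sigma_i\rfloor,T)$ otherwise. This gives $\mathrm{Reg}_T\ge cT\min(1,\sigma_i/T)^{\alpha_*}$. We conclude that
$$\sigma_1,\sigma_2\le C\delta\,sT\le sT.\tag{12}$$
The conclusion also holds when $\sigma_i<1$, because $sT\to\infty$.

**Step 3: most rounds are good.** Run the tracking adversary with $m^\circ=0$. Here
$$|m_t(y)|=1-2\bar F(|y|/\sigma)\asymp\min(1,|y|/\sigma).$$
Let $b=\min(\sigma,\ell^{-2})$. Let $\rho\le1/100$ be a small constant that depends only on $\alpha$ and is fixed in Step 4. In this proof, call round $t$ *good* if $|y_t|\le\rho b$ and $q_t\le\ell^2/64$. For small $\rho$, a good round is balanced and satisfies (7).

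If $|y_t|>\rho b$, then (12) gives $\mathrm{cost}_t\ge c\rho\min(\ell,1/(\ell\sigma))\ge c\rho\varepsilon$. By Lemma 5, the expected number of such rounds is at most $C\delta T/\rho$. The expected number of unbalanced rounds is at most $16\delta T$.

The process $\theta_{t,1}-(t-1)/2$ is a martingale. Using (10), bound the sum of its balanced increments in $L^2$ and the sum of the others in $L^1$. This gives
$$\mathbb E|\theta_{t,1}-(t-1)/2|\le C\sqrt T+C\delta T\le C\delta T.$$
For $t-1\ge4\sqrt\delta\,T$, it follows that $\mathbb P(\theta_{t,1}<\sqrt\delta\,T)\le C\sqrt\delta$.

Now suppose that $\theta_{t,1}\ge\sqrt\delta\,T$ and $|y_t|\le\rho b$. An outer action requires $|y_t+\xi_{t,2}|\ge\theta_{t,1}+\xi_{t,1}$. Since $|y_t|\le sT\le\sqrt\delta\,T/2$, this forces $|\xi_{t,1}|+|\xi_{t,2}|\ge\sqrt\delta\,T/2$. By (12),
$$q_t\le C(\sqrt\delta\,s)^\alpha=C\delta^{\alpha/2}\ell^2\le\ell^2/64 .$$
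Altogether,
$$\sum_t\mathbb P(t\text{ is not good})\le C\sqrt\delta\,T/\rho.\tag{13}$$

**Step 4: contradiction.** First suppose that $\sigma\le1/\ell$. Then $2\rho b<1/(16\ell)$. By (7), a good round is followed, with conditional probability at least $15/16$, by a round that is not good. This contradicts (13) for small $\delta$.

Now suppose that $\sigma>1/\ell$, so that $\ell^{-1}\le b\le\ell^{-2}$. Put $k=(\ell b)^{-2}$, which satisfies $\ell^2\le1/b\le k\le1$. For $\psi(y)=1/(1+y^2)$, direct calculation gives
$$\psi(y+z)-\psi(y)-\psi'(y)z=\frac{z^2\,\big(y^2+2y(y+z)-1\big)}{(1+y^2)^2\,(1+(y+z)^2)}\le\frac{z^2y^2}{(1+y^2)^2}.\tag{14}$$
The inequality uses $2y(y+z)-1\le y^2(y+z)^2$.

Apply (14) with $y=y_t/b$ and $z=\Delta_t/b$. By (11) and $b\le\sigma$, we have $\mathbb E_tz^2\le Ck(1+y^2)$. Since $|\mathbb E_tz|=1/(4b)$, we also have $|\psi'(y)\,\mathbb E_tz|\le k\min(1,|y|)$. In every round, the expected increment of $\psi$ is therefore at most $Ck$.

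In a good round, $|y|\le\rho$ and the inner actions give $\sqrt k/16\le|z|\le9$. On those actions the remainder in (14) is at most $-ck$, with $c$ independent of $\rho$. The outer actions contribute at most $C\rho^2k$, and the linear term contributes at most $\rho k$. Fix $\rho$ small enough that the expected increment in a good round is at most $-ck/2$.

Sum over $t$, and use $0<\psi\le1$ together with (13). We obtain
$$-1\le kT\,(-c/2+C\sqrt\delta/\rho).$$
Since $kT\ge\ell^2T\to\infty$, this is false for small $\delta$ and large $T$. ∎

## F Proof of Theorem 4

We use two standard facts about a $\vartheta$-self-concordant barrier $\mathcal R$ on a convex body $K$ (Nesterov and Nemirovskii, 1994, Sections 2.3–2.4).

- The conjugate $\mathcal R^*$ is self-concordant on $\mathbb R^d$, with positive definite Hessian.
- For $x\in\operatorname{int}K$ and $x'\in K$, we have $\langle\nabla\mathcal R(x),x'-x\rangle\le\vartheta$.

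Suppose that $K$ has an edge $[x_-,x_+]$ exposed by a vector $n$, with $x_+-x_-=lv$ and $|v|=1$. We claim that every self-concordant perturbation satisfies
$$\mathbb P(\langle v,\xi\rangle\in J)\le8\,l\,|J|\qquad\text{for every interval }J.\tag{15}$$

Let $f_s(y)=\langle v,\nabla\mathcal R^*(sn+yv)\rangle$. As $s\to\infty$, every limit point of $x(sn+z)$ lies on the edge and maximizes $\langle z,\cdot\rangle$ there. By bounded convergence,
$$f_s(y)\to\langle v,x_-\rangle+l\,\mathbb P(y+\langle v,\xi\rangle>0).\tag{16}$$

Suppose that $J=[-y_2,-y_1]$ has probability $p>0$, and define $b>0$ by $b^{-2}=lp/(2|J|)$. By (16) and the mean value theorem, for each large $s$ there is $y_0\in[y_1,y_2]$ with $f_s'(y_0)\ge b^{-2}$.

Self-concordance gives $|f_s''|\le2(f_s')^{3/2}$, so $(f_s')^{-1/2}$ is $1$-Lipschitz. Since $f_s$ is increasing,
$$f_s(y_2+b)-f_s(y_1)\ge\int_0^b f_s'(y_0+t)\,dt\ge\int_0^b\frac{dt}{(b+t)^2}=\frac1{2b}.$$
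By (16), the left side has a limit of at most $l$. Thus $b^{-2}\le4l^2$, which is (15).

A planar convex body has finite perimeter, so $P$ has arbitrarily short edges. The product of such an edge with a vertex of the cube is an exposed edge of $P\times[-1,1]^{d-2}$. By (15), $\mathbb P(|\xi|\le L)\le16\,lL$ for arbitrarily small $l$ and every $L$. No probability law has this property.

For the trapezoid, apply the second fact at $x=\nabla\mathcal R^*(\theta)$, with $\theta=(0,4\vartheta)$ and $x'=(0,1)$. It gives
$$\mathbb P(\xi_2<-4\vartheta)\le1-\mathbb E\,x_2(\theta+\xi)\le1/4.$$
The opposite sign is handled in the same way, so $\mathbb P(|\xi_2|\le4\vartheta)\ge1/2$. The edge between the inner actions has length $2\ell$, and (15) yields $1/2\le128\,\ell\vartheta$. ∎
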